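# Online Boosting for Multilabel Ranking with Top-1 Feedback: Stagewise Boosters Lose a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weak learners online multilabel boosting needs when only the top-ranked label is judged. Raman, Zhang, Jung and Tewari (2019) require top-$k$ feedback with $k\ge2$, and they ask whether singly decomposable losses can replace their pairwise ones. With $m$ labels and edge $\gamma$, the best full information loss decays exponentially in the number of weak learners, with exponent $\Theta(m\gamma^2)$. We prove that under top-1 feedback, stagewise boosters with noise-free cost vectors have optimal exponent $\Theta(m\gamma^2/\log m)$. The logarithm disappears if the booster sees a second label, or may send noisy costs, or abandons the stagewise order. We also show that singly decomposable losses can be used, with optimal exponent $\Theta(\gamma^2/m)$. They therefore need a factor $\Theta(m^2)$ more weak learners than pairwise losses.

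## 1. INTRODUCTION

Boosting is traditionally *stagewise*: the task given to a weak learner is determined by the predictions of the learners before it. Boost-by-majority (Freund, 1995) and drifting games (Schapire, 2001) show how to choose these tasks optimally. An online booster sees all weak predictions at once, so it need not respect any order. Nevertheless, Beygelzimer et al. (2015) proved that a stagewise online booster uses the optimal number of weak learners for binary classification.

The same design has been carried to multiclass classification (Jung et al., 2017), multilabel ranking (Jung and Tewari, 2018), and bandit feedback (Zhang et al., 2019). Closest to our work, Raman et al. (2019) treat multilabel ranking when only the top $k$ labels are judged. With $N$ weak learners of edge $\gamma$, their asymptotic rank loss is at most $\frac{m^2}{4}(N+1)e^{-\gamma^2N/2}$, which matches the guarantee of Jung and Tewari. Their estimator must observe a pair of labels, so it does not apply when $k=1$. They leave open whether losses that decompose over single labels can be used.

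Related questions have been studied in other models. Chaudhuri and Tewari (2017) relate the structure of a ranking surrogate to the feedback it needs, and Zhang and Tewari (2023) find minimax regret rates for top-$k$ feedback. Single-label and pairwise losses have been compared in terms of consistency (Dembczyński et al., 2012), generalization (Wu et al., 2021), and the weak learning conditions they induce (Mukherjee and Schapire, 2013). These results do not say how many weak learners a top-1 booster needs.

The difficulty is that the weak learning condition only promises a gap between relevant and irrelevant labels. The location of that gap depends on the number of relevant labels, which one judgment does not reveal. An adversary can exploit this by doing well on examples with many relevant labels and withholding information on examples with few.

We determine the resulting cost up to universal constants. Table 1 lists the best exponent $E$ in a loss bound of the form $\mathrm{poly}(m)e^{-EN}$. An *exact* booster works under the noise-free weak learning condition of Jung and Tewari. A *noisy* booster works under the condition of Raman et al.

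**Table 1: Optimal Exponents**

| Feedback | Boosters | Exponent | Algorithm | Lower bound |
|---|---|---|---|---|
| $k\ge2$ | exact or noisy, stagewise or not | $\Theta(m\gamma^2)$ | Prop. 3 | Prop. 9 |
| $k=1$ | exact | $\Theta(m\gamma^2)$ | Thm. 4 | Prop. 9 |
| $k=1$ | noisy and stagewise | $\Theta(m\gamma^2)$ | Thm. 5 | Prop. 9 |
| $k=1$ | exact and stagewise | $\Theta(m\gamma^2/\log m)$ | Thm. 6 | Thm. 10 |
| any $k$ | singly decomposable | $\Theta(\gamma^2/m)$ | Thm. 7 | Thm. 11 |

The first row follows from standard methods and serves as a benchmark. The fourth row is our main result. Together with the second, it gives what is to our knowledge the first setting in which stagewise online boosting needs more weak learners, by an unbounded factor, than online boosting in general. The last row answers the question of Raman et al.

## 2. PRELIMINARIES

The labels are $[m]$ with $m\ge3$. We write $\mathbb I(\cdot)$ for the indicator function and $e_a$ for a standard basis vector. Relevant sets $R$ are nonempty proper subsets of $[m]$. Given $R$, let

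$$X_a=\mathbb I(a\in R),\qquad Y_a=X_a-\frac{|R|}{m},\qquad u^\gamma_R[a]=\frac1m+\gamma Y_a .$$

The baseline $u^\gamma_R$ is a distribution for every $R$ only if $\gamma\le 1/(m-1)$. We assume $0<\gamma\le1/(4m)$.

### 2.1. Problem Setting

In round $t$ an adversary picks an instance and a set $R_t$. Each of $N$ weak learners predicts a distribution $h^i_t$ on $[m]$. The booster outputs a ranking $\sigma_t$ and learns which of its top $k$ labels are relevant. It then sends a vector $\hat c^i_t$ to each weak learner.

The rank loss $L(\sigma,R)\le m^2/4$ counts the pairs $a\in R$, $b\notin R$ with $b$ ranked above $a$. The weighted rank loss differs from it by a factor of at most $m^2$, so Table 1 holds for that loss too.

A cost vector $c$ is *legal* for $R$ if $c[a]\le c[b]$ whenever $a\in R$ and $b\notin R$. Its weight is $w(c)=\max_a c[a]-\min_a c[a]$. We identify cost vectors that differ by a constant vector, since only their products with differences of distributions matter.

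### 2.2. Weak Learning Conditions and Boosters

In each round, learner $i$ is *charged* a vector $c^i_t$. The booster must ensure that this vector is legal and has weight at most one, whichever $R_t$ the adversary chose. The weak learning condition with parameters $(\gamma,\delta,S)$ says that for each $T$, with probability at least $1-\delta$,

$$\sum_{t=1}^T c^i_t\cdot(h^i_t-u^\gamma_{R_t})\le S. \tag{1}$$

Let $\bar c^i_t$ be the mean of $\hat c^i_t$ over the booster's coins in round $t$. As usual, a cost may not be tailored to the prediction it grades, so $\bar c^i_t$ must not depend on $h^i_t$.

**Definition 1 (Exact and Noisy).** An *exact* booster charges $c^i_t=\hat c^i_t$, and (1) is then OnlineWLC of Jung and Tewari (2018). A *noisy* booster sends bounded vectors and charges $c^i_t=\bar c^i_t$, and (1) is then Top-$k$WLC of Raman et al. (2019).

**Definition 2 (Stagewise).** A booster is *stagewise* if $\bar c^i_t$ depends on the current predictions only through $h^1_t,\dots,h^{i-1}_t$.

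**Definition 3 (Singly Decomposable).** A booster is *singly decomposable* if $\bar c^i_t[a]=-X_a\alpha_a+(1-X_a)\beta_a$. Here $\alpha_a,\beta_a\ge0$ do not depend on $R_t$, and they depend on the current predictions only through $h^1_t[a],\dots,h^{i-1}_t[a]$.

Both algorithms of Raman et al. are stagewise. Definition 3 covers gradients and finite differences of any proper loss or potential $\sum_a f_a(s[a],X_a)$, evaluated at the cumulative scores $s$. The definitions place no restriction on the final ranking or on the use of earlier rounds.

For a class of boosters, let $\epsilon_N$ be the infimum of those $\epsilon$ with the following property. For all $S$ and $\delta\le1/(4N)$, some booster in the class has average loss at most $\epsilon$, with probability at least $1-(N+1)\delta$ for all large $T$, whenever its weak learners satisfy the condition. The class has *exponent* $\Theta(E)$ if

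$$m^{-C}e^{-CEN}\le\epsilon_N\le m^Ce^{-EN/C}$$

for a universal constant $C$ and all $m,\gamma,N$. Reaching loss $\epsilon\le m^{-2C}$ then takes $\Theta(E^{-1}\log\frac1\epsilon)$ weak learners.

### 2.3. Estimating a Cost Vector

We use three kinds of costs, whose coefficients never depend on $R$. Let $j$ and $j'$ be the first two labels of a uniformly random ranking. Each kind has an unbiased estimate.

- **Pairwise:** $c=\sum_{a\ne b}X_a(1-X_b)(\beta_{ab}e_b-\alpha_{ab}e_a)$ with $\alpha_{ab},\beta_{ab}\ge0$. The estimate is $m(m-1)$ times the term of $(j,j')$.
- **Diagonal:** $c=\sum_a(-X_a\alpha_a+(1-X_a)\beta_a)e_a$ with $\alpha_a,\beta_a\ge0$. The estimate is $m$ times the term of $j$.
- **Affine:** $c=v_0+\sum_aX_av_a$ with $v_0,v_a\in\mathbb R^m$. The estimate is $v_0+mX_jv_j$.

The first two estimates are always legal. The last two need only top-1 feedback. An exact top-1 booster has no choice beyond diagonal costs, as we prove in Appendix A.1.

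**Lemma 1.** *The mean costs of an exact booster with top-1 feedback are diagonal. If the booster is stagewise, the coefficients for learner $i$ can be taken to depend on the current predictions only through $h^1_t,\dots,h^{i-1}_t$.*

## 3. ALGORITHMS

We reduce the design of a booster to an inequality about a single round, and then give four top-1 algorithms. Proofs appear in Appendix A.

### 3.1. Algorithm Template

Let $l=(l_1,\dots,l_N)\in[m]^N$ be a sequence of *votes*, and let $s^i[a]$ count the votes for $a$ among the first $i$. When $i$ is clear, we write $J_a=\mathbb I(l_i=a)$.

A *plan* consists of a ranking $\sigma(l)$ and legal cost vectors $c^i(R,l)$, where $c^i$ does not depend on $l_i$. It may toss coins. It has *error* $\epsilon$ if for every $R$ and $l$, in expectation over those coins,

$$L(\sigma(l),R)\le\epsilon+\sum_{i=1}^Nc^i(R,l)\cdot(e_{l_i}-u^\gamma_R). \tag{2}$$

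A plan is stagewise if $c^i$ uses only $l_1,\dots,l_{i-1}$. Let $K>0$ be at least twice the largest absolute entry of any estimate of its costs.

> **Algorithm 1: Boosting Template.** The input is a plan and an exploration rate $\rho$. In round $t$:
>
> 1. Draw $l_i\sim h^i_t$ independently for $i\in[N]$.
> 2. With probability $1-\rho$, output $\sigma(l)$ and send zero to every learner.
> 3. Otherwise output a uniformly random ranking. Send learner $i$ the estimate of $c^i(R_t,l)$ from Section 2.3, divided by $K$.

This is a noisy booster, and it is also exact when the costs are pairwise or diagonal. It is stagewise when the plan is.

**Lemma 2 (General Loss Bound).** *Suppose the plan has error $\epsilon$ and the weak learners satisfy (1). With probability at least $1-(N+1)\delta$,*

$$\sum_{t=1}^TL(\sigma_t,R_t)\le(\epsilon+\rho m^2)T+\frac{KNS}{\rho}+\Big(m^2+\frac{KN}{\rho}\Big)\sqrt{2T\ln\tfrac1\delta}.$$

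Since $\rho$ can be arbitrarily small, a plan with error $\epsilon$ shows that $\epsilon_N\le\epsilon$.

Stagewise plans can be built from potentials $\Phi^i(R,l_1,\dots,l_i)$, as in Schapire (2001). Set $c^i[a]=\Phi^i(R,l_1,\dots,l_{i-1},a)$, and suppose that

$$c^i\text{ is legal},\qquad c^i\cdot u^\gamma_R\le\Phi^{i-1},\qquad L(\sigma(l),R)\le\Phi^N. \tag{3}$$

Then $\Phi^i-\Phi^{i-1}\le c^i\cdot(e_{l_i}-u^\gamma_R)$. Summing over $i$ gives (2) with $\epsilon=\max_R\Phi^0$. The exponential potential of Mukherjee and Schapire (2013) gives our benchmark.

**Proposition 3.** *There is a stagewise plan with pairwise costs and error $\frac{m^2}{4}e^{-Nm\gamma^2/6}$.*

### 3.2. An Exact Algorithm

Our first algorithm, Top-1Split, gives up the stagewise order. It borrows the idea of sample splitting from statistics (see Chernozhukov et al., 2018) and applies it to the weak learners.

#### 3.2.1. Top-1Split Details

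Let $n=\lfloor N/2\rfloor$. For each $j\le n$, a fair coin puts one of the learners $2j-1,2j$ in a group $F$ and the other in $F'$. Let $s$ count the votes of $F$, and put $z_a=(s[a]/n-1/m)/\gamma$. Choose

$$\hat R\in\operatorname*{argmax}_{Q\subseteq[m]}\Big(\sum_{a\in Q}z_a-\frac{|Q|(m-|Q|)}{2m}\Big).$$

This is the set whose baseline is nearest to $s/n$, and it can be found by sorting. The plan ranks $\hat R$ first. Learners in $F'$ receive the diagonal cost $\frac{2m^2}{n\gamma}(\mathbf 1_{\hat R}-\mathbf 1_R)$, and all others receive zero. If $nm\gamma^2<208$, the bound below is trivial, and we use zero costs and any ranking.

#### 3.2.2. Top-1Split Loss Bound

A random split makes the two groups vote almost alike. If the votes of $F$ point to the wrong set, then $F'$ pays a positive cost.

**Theorem 4 (Top-1Split, Rank Loss Bound).** *Top-1Split is a plan with diagonal costs and error $5m^3e^{-Nm\gamma^2/5408}$.*

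### 3.3. A Stagewise Algorithm

Our second algorithm, Top-1Bet, keeps the stagewise order and uses noisy costs. It tests hypotheses by betting against them (Shafer and Vovk, 2001).

#### 3.3.1. Top-1Bet Details

Each ordered pair $a\ne b$ has accounts $W_{ab},W^0_{ab},W^1_{ab}$, and each label has an account $H_a$. All start at one. Let $\eta=m\gamma/26$. Before each vote compute $\phi_{ab}=W_{ba}/(W_{ab}+W_{ba})$, and then update

$$\begin{aligned}
W_{ab}&\leftarrow W_{ab}\big(1+\eta\phi_{ab}(\gamma-J_a+J_b)\big), & W^0_{ab}&\leftarrow W^0_{ab}\big(1+\eta\phi_{ab}(J_a-\tfrac1m)\big),\\
W^1_{ab}&\leftarrow W^1_{ab}\big(1+\eta\phi_{ab}(\tfrac1m-J_b)\big), & H_a&\leftarrow H_a\,\frac{1+J_a}{1+1/m}.
\end{aligned}$$

Let $\Gamma=e^{Nm\gamma^2/312}$. The costs come from the potential

$$\Phi=\frac{m^2}{4\Gamma}\Big[\sum_{a\ne b}\Big(X_a(1-X_b)W_{ab}+(1-X_a)W^0_{ab}+X_bW^1_{ab}\Big)+\sum_a(1-X_a)H_a\Big].$$

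After the last vote, put $F_{ab}=W_{ab}+W^0_{ba}+W^1_{ba}+H_b$. This measures the evidence against "$a$ is relevant and $b$ is not". The plan gives label $a$ the score $|\{b\ne a:F_{ab}<\Gamma\}|$.

#### 3.3.2. Top-1Bet Loss Bound

The accounts $W_{ab}$ and $W_{ba}$ always stake the same amount. This cancels the products $X_aX_b$ in the cost vector.

**Theorem 5 (Top-1Bet, Rank Loss Bound).** *Top-1Bet is a stagewise plan with affine costs and error $m^4e^{-Nm\gamma^2/312}$.*

### 3.4. An Exact and Stagewise Algorithm

Both properties can be kept at the price of a logarithm.

**Theorem 6.** *There is a stagewise plan with diagonal costs and error $m^2\exp\big(-\frac{Nm\gamma^2}{2700\ln m}\big)$.*

This plan solves a linear program of exponential size, and we do not claim it is efficient. Its role is to show that Theorem 10 is tight.

### 3.5. A Singly Decomposable Algorithm

Here we allow a promise that $r_0\le|R|\le r_1$, where $1\le r_0<r_1\le m-1$. Put $\Delta=m-(r_1-r_0)$. Without a promise, $\Delta=2$.

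The baseline gives an irrelevant label probability at most $p_0=(1-r_0\gamma)/m$. It gives a relevant label at least $p_1=(1+(m-r_1)\gamma)/m$. In the spirit of AdaBoost.MH (Schapire and Singer, 1999), we test each label separately. Define

$$G^i_a=\Big(\frac{p_1}{p_0}\Big)^{s^i[a]/2}\Big(\frac{1-p_1}{1-p_0}\Big)^{(i-s^i[a])/2},\qquad \Phi^i=m\lambda^{N-i}\sum_a\Big(\frac{X_a}{G^i_a}+(1-X_a)G^i_a\Big),$$

where $\lambda=\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}$. The plan ranks labels by their votes.

**Theorem 7.** *This plan has error $m^2e^{-N\gamma^2\Delta^2/(12m)}$. The resulting booster is exact, singly decomposable, and uses top-1 feedback.*

## 4. LOWER BOUNDS

### 4.1. Adversary Template

Let $P$ be a joint law of $(R,l)$, and let $\mathrm{risk}(P)=\min_{\sigma(\cdot)}\mathbb E_PL(\sigma(l),R)$. We call $P$ *valid at edge $\gamma$* for a family of cost rules if

$$\mathbb E_P\big[c^i(R,l)\cdot(e_{l_i}-u^\gamma_R)\big]\le0$$

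for each $i$ and each rule $c^i$ in the family. For stagewise diagonal rules, this says that for all $i$ and $a$,

$$\mathbb E\big[X_a(J_a-u^\gamma_R[a])\mid l_{<i}\big]\ge0,\qquad \mathbb E\big[(1-X_a)(J_a-u^\gamma_R[a])\mid l_{<i}\big]\le0. \tag{4}$$

For singly decomposable rules, (4) is needed only conditionally on the *own history* $(\mathbb I(l_j=a))_{j<i}$ of label $a$.

Following Beygelzimer et al. (2015), we build the weak learners together with the adversary and give them a doubled edge.

**Lemma 8.** *Let $P$ be valid at edge $2\gamma$ for the mean cost rules of a class of boosters, and let $S\ge\frac m\gamma\ln\frac1\delta$. There are an adversary and weak learners such that, for every booster in the class, the weak learning condition holds and almost surely*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TL(\sigma_t,R_t)\ge\mathrm{risk}(P).$$

Independent votes give the usual bound (compare Jung and Tewari, 2018).

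**Proposition 9.** *Every class of boosters, even with full information, has $\epsilon_N\ge\frac14e^{-8Nm\gamma^2}$.*

### 4.2. Exact Stagewise Boosters

**Theorem 10 (Top-1 Lower Bound).** *There is a universal $m_0$ such that for $m\ge m_0$, exact stagewise boosters with top-1 feedback have*

$$\epsilon_N\ge\frac{m-2}{32}\exp\Big(-\frac{1664\,Nm\gamma^2}{\ln m}\Big).$$

For $m<m_0$, Proposition 9 already gives an exponent of this order. By Theorems 6 and 10, these boosters need $\Theta(\log^2m/(m\gamma^2))$ weak learners to reach average rank loss one when $m$ is large. Top-1Split and Top-1Bet need only $O(\log m/(m\gamma^2))$.

In the construction, $R$ is either $[m-1]$ or one of its singletons. Given that $a$ is relevant, the large set is about $m$ times as likely as $\{a\}$. A surplus of $\gamma/m$ on the large set therefore pays for withholding the whole edge $\gamma$ on the singleton.

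Some singletons must still receive informative votes, because irrelevant labels have to lose votes. The adversary supplies them only to candidates whose likelihood ratio exceeds $1/2$. Among $m-1$ candidates, it takes order $\log m/(m\gamma^2)$ votes for any one to stand out. Until then no candidate loses more than a constant factor of its probability, and with constant probability the process can start afresh.

### 4.3. Singly Decomposable Boosters

**Theorem 11 (Singly Decomposable Lower Bound).** *Under the promise $r_0\le|R|\le r_1$, singly decomposable boosters have, even with full information,*

$$\epsilon_N\ge\frac1{16m}e^{-48N\gamma^2\Delta^2/m}.$$

By Theorem 7, their exponent is $\Theta(\gamma^2\Delta^2/m)$. Taking $\Delta=2$ completes Table 1. If relevant sets never contain more than $m/2$ labels, the same theorem gives exponent $\Omega(m\gamma^2)$. Both separations therefore require relevant sets of widely varying size.

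## 5. CONCLUSION

The guarantee of Raman et al. (2019) extends to top-1 feedback, with exponent of order $m\gamma^2$ and no larger. Requiring costs that are both exact and stagewise multiplies the number of weak learners by $\Theta(\log m)$. Requiring a singly decomposable loss multiplies it by $\Theta(m^2)$.

We have not optimized the constants or the excess loss, and our algorithms need to know $\gamma$. It remains open whether the rate of Theorem 6 has an efficient algorithm, and whether the classes in Table 1 also differ in sample complexity.

## Appendix A. DETAILED PROOFS

Notation introduced within a proof is local to it.

### A.1. Proofs for the Templates

**Proof of Lemma 1.** Fix the past, the predictions, and the booster's coins. Let $a$ be the top label. The vector $\hat c$ that is sent depends on $R$ only through $X_a$, and it must be legal for every $R$ with that value of $X_a$.

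Suppose $X_a=1$. Legality for the sets $\{a,b\}$ forces all entries other than $\hat c[a]$ to be equal. Legality for $\{a\}$ then gives $\hat c=-\alpha e_a$ with $\alpha\ge0$, up to a constant vector. If $X_a=0$, the sets $\{b\}$ with $b\ne a$ give $\hat c=\beta e_a$ with $\beta\ge0$.

The top label does not depend on $R$, so averaging over the coins gives a diagonal cost. For a stagewise booster, we may evaluate the coefficients at fixed values of $h^i_t,\dots,h^N_t$ without changing the mean cost. ∎

**Proof of Lemma 2.** Let

$$Z_t=L(\sigma_t,R_t)-\frac K\rho\sum_ic^i_t\cdot(h^i_t-u^\gamma_{R_t}),$$

and let $\mathbb E_t$ average over the booster's coins in round $t$. For both exact and noisy charging, $\mathbb E_tc^i_t=\frac\rho K\mathbb E_tc^i(R_t,l)$. The vote $l_i$ is independent of $c^i(R_t,l)$, and $\mathbb E_te_{l_i}=h^i_t$. Hence (2) gives $\mathbb E_tZ_t\le\epsilon+\rho m^2$.

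Also $|Z_t|\le m^2+KN/\rho$. Apply the Azuma–Hoeffding inequality to $\sum_tZ_t$, and apply (1) to each learner. ∎

**Proof of Lemma 8.** Keep the instance constant. In each round draw $(R_t,l)$ independently from $P$, and let learner $i$ predict $e_{l_i}$. Given the past, the booster's expected loss is at least $\mathrm{risk}(P)$. The strong law for bounded martingale differences gives the claim about the loss.

It remains to check (1). A legal vector has a minimum in $R$ and a maximum outside $R$, so

$$c\cdot(u^{2\gamma}_R-u^\gamma_R)=-\frac\gamma m\sum_{a\in R,\,b\notin R}(c[b]-c[a])\le-\frac\gamma m\,w(c).$$

Put $D_t=c^i_t\cdot(e_{l_i}-u^\gamma_{R_t})$ and $\theta=\gamma/m$. Conditionally on the past, validity gives $\mathbb ED_t\le-\theta\,\mathbb Ew(c^i_t)$. Moreover $D_t^2\le w(c^i_t)\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\theta\sum_{t\le T}D_t)$ is a supermartingale. By Ville's inequality, the sum ever exceeds $S$ with probability at most $e^{-\theta S}\le\delta$. ∎

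*Remark.* For exact boosters, take $S\ge1+\frac m\gamma\ln\frac N\delta$. Let each learner switch permanently to $u^\gamma_{R_t}$ once its running sum exceeds $S-1$. It then satisfies (1) surely, against every legal cost sequence. Against a booster in the class, no learner switches with probability at least $1-\delta$. Thus Top-1Split succeeds on the same weak learners that witness Theorem 10.

### A.2. Proofs for the Benchmark

**Proof of Proposition 3.** Let $\beta=\sqrt{1+m\gamma}$ and $\lambda=1-(\beta-1)^2/m\le1-m\gamma^2/6$. Rank by votes and take

$$\Phi^i=\lambda^{N-i}\sum_{a\in R,\,b\notin R}\beta^{s^i[b]-s^i[a]}.$$

The costs are pairwise, and $\Phi^N$ dominates the loss. Let $q\le1/m$ be the baseline probability of an irrelevant label. A vote from $u^\gamma_R$ multiplies each term of the sum, on average, by

$$1+q(\beta-1)+(q+\gamma)(\beta^{-1}-1).$$

This increases with $q$ and equals $\lambda$ at $q=1/m$. So (3) holds. ∎

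**Proof of Proposition 9.** Let $R$ be $\{1\}$ or $\{2\}$ with equal probability, and draw the votes independently from $u^{2\gamma}_R$. This law is valid at edge $2\gamma$ for every rule that does not use $l_i$.

With $q=(1-2\gamma)/m$, the two laws of one vote have Bhattacharyya coefficient

$$B=1-(\sqrt{q+2\gamma}-\sqrt q)^2\ge1-2m\gamma^2.$$

Let $P_1,P_2$ be the two laws of $l$. One of the labels 1 and 2 is ranked below the other, so by Cauchy–Schwarz,

$$\mathrm{risk}(P)\ge\tfrac12\sum_l\min\{P_1(l),P_2(l)\}\ge\tfrac14B^{2N}\ge\tfrac14e^{-8Nm\gamma^2}.$$

Lemma 8 finishes the proof. ∎

### A.3. Proof of Theorem 4

Assume $\omega:=nm\gamma^2\ge208$. Define $s'$ and $z'$ from $F'$ as $s$ and $z$ were defined from $F$. Both $z$ and $z'$ sum to zero. Write $z(Q)=\sum_{a\in Q}z_a$ and $\|Q\|=\min\{|Q|,m-|Q|\}$.

**The groups agree.** Put

$$\zeta_a=\Big(|z'_a-z_a|-\tfrac1{26}(2+m\gamma z_a)\Big)_+,\qquad\zeta=\sum_a\zeta_a.$$

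Fix $a$. Let $G=z'_a-z_a$, and let $f=m(s[a]+s'[a])/(2n)$, which does not depend on the coins. The variable $n\gamma G$ is a sum of at most $s[a]+s'[a]$ independent signs. Hence $\mathbb Ee^{xG}\le e^{x^2f/\omega}$ for all real $x$.

Since $2+m\gamma z_a=1+f-m\gamma G/2$, we have $\zeta_a\le(2|G|-(1+f)/26)_+$. Using $x_+\le e^{\lambda x}/\lambda$ with $\lambda=\omega/104$,

$$\mathbb E\zeta_a\le\frac2\lambda\exp\Big(\frac{4\lambda^2f}\omega-\frac{\lambda(1+f)}{26}\Big)=\frac{208}\omega e^{-\omega/2704}\le e^{-\omega/2704}. \tag{5}$$

For any $Q$, summing over the smaller of $Q$ and its complement gives

$$|z'(Q)-z(Q)|\le\tfrac1{26}\big(2\|Q\|+|z(Q)|\big)+\zeta. \tag{6}$$

**A wrong guess has positive cost.** Put

$$A=\hat R\setminus R,\quad B=R\setminus\hat R,\quad d=\mathbf 1_A-\mathbf 1_B,\quad \nu=\|A\|+\|B\|,\quad M=d\cdot(z-Y).$$

Since $R$ is nonempty and proper, $\hat R\ne R$ implies $\nu\ge1$. Let $\hat Y$ be the centered indicator of $\hat R$. The choice of $\hat R$ gives $\|z-\hat Y\|_2\le\|z-Y\|_2$, and therefore

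$$M\ge\tfrac12\|\hat Y-Y\|_2^2=\frac1{2m}\sum_{a<b}(d_a-d_b)^2\ge\frac{|A|(m-|A|)+|B|(m-|B|)}{2m}\ge\frac\nu4 .$$

The function $\varphi(r)=r(m-r)/(2m)$ satisfies $|\varphi(r+j)-\varphi(r)|\le\varphi(j)$ for $0\le r\le m-j$. Comparing $\hat R$ with $\hat R\setminus A$ and with $\hat R\cup B$ gives $z(A)\ge-\|A\|/2$ and $z(B)\le\|B\|/2$. Also $d\cdot Y\le0$. Consequently,

$$|z(A)|+|z(B)|\le d\cdot z+\nu\le M+\nu.$$

By (6), $|d\cdot(z'-z)|\le(3\nu+M)/26+2\zeta\le M/2+2\zeta$. Hence $d\cdot(z'-Y)\ge\nu/8-2\zeta$, and

$$L(\sigma,R)\le\frac{m^2}4\nu\le2m^2\,d\cdot(z'-Y)+4m^2\zeta.$$

The first term on the right equals $\sum_ic^i\cdot(e_{l_i}-u^\gamma_R)$. By (5), the second has mean at most $4m^3e^{-\omega/2704}\le5m^3e^{-Nm\gamma^2/5408}$. ∎

### A.4. Proof of Theorem 5

We verify (3).

**Costs.** Up to a constant vector, every term of $\Phi$ contributes a vector that is nonpositive on $R$ and nonnegative outside $R$. So the costs are legal. Since $W_{ab}\phi_{ab}=W_{ba}\phi_{ba}$, the terms of $W_{ab}$ and $W_{ba}$ together contribute $(X_a-X_b)(e_b-e_a)$ times a number that does not depend on $R$. Every other term involves one indicator. So the costs are affine.

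**Drift.** Under $u^\gamma_R$, we have $\mathbb E(\gamma-J_a+J_b)=0$ for $a\in R$ and $b\notin R$. Irrelevant labels have probability at most $1/m$, and relevant labels have at least $1/m$. Thus no term of $\Phi$ increases in expectation.

**Loss.** We claim that $\max\{F_{ab},F_{ba}\}\ge\Gamma$ for every pair. If $s^N[a]>2N/m$, then $H_a\ge2^{2N/m}e^{-N/m}\ge\Gamma$, and likewise for $b$. Assume now that both labels have at most $2N/m$ votes.

At each step, the relative increments of $W_{ab},W^0_{ab},W^1_{ab}$ sum to $\eta\phi_{ab}\gamma$. Their squares sum to at most $\eta^2\phi_{ab}^2(3J_a+3J_b+1/m)$. We have $\phi_{ab}+\phi_{ba}=1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. So the logarithms of the six accounts of $(a,b)$ and $(b,a)$ finally sum to at least

$$N\eta\gamma-13\eta^2N/m=Nm\gamma^2/52.$$

One of the six is therefore at least $\Gamma$, which proves the claim.

Suppose $\Phi^N<m^2/4$. For $a\in R$ and $b\notin R$, all four accounts in $F_{ab}$ appear in $\Phi^N$. Hence $F_{ab}<\Gamma\le F_{ba}$. Relevant labels then score at least $m-|R|$, while irrelevant labels score at most $m-|R|-1$, so the loss is zero. Thus $L\le\Phi^N$ always. Finally, $\Phi^0\le m^4/\Gamma$. ∎

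### A.5. Proof of Theorem 6

Minimizing the error in (2), over distributions of rankings and stagewise diagonal costs, is a finite linear program. Its dual variables form a law $P$ of $(R,l)$. The infimum over the nonnegative cost coefficients is $-\infty$ unless $P$ satisfies (4). By strong duality, the least error is the largest risk of a law satisfying (4). We fix such a law and bound its risk.

Let $I_{ab}=X_a(1-X_b)$ and $\xi=1/(2\ln m)\le1/2$. Define

$$\Psi_i=\sum_{a\ne b}\operatorname{Var}(I_{ab}\mid l_1,\dots,l_i)^{1-\xi}.$$

Concave functions of a posterior were used to measure the progress of boosting by Kearns and Mansour (1999). We will show that

$$\mathbb E[\Psi_i\mid l_{<i}]\le\Big(1-\frac{m\gamma^2}{2700\ln m}\Big)\Psi_{i-1}. \tag{7}$$

This suffices. Sorting by the posterior mean of $X_a$ orders every pair optimally. The pair $\{a,b\}$ then costs the smaller of the posterior means of $I_{ab}$ and $I_{ba}$. That mean is at most $1/2$, so it is at most twice the corresponding variance. Hence the risk is at most $2\mathbb E\Psi_N$, while $\Psi_0\le m^2/2$.

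From now on, condition on $l_{<i}$. Write $p_a=\mathbb EJ_a$, $v_a=\operatorname{Var}X_a$, $v_{ab}=\operatorname{Var}I_{ab}$, and

$$U=\sum_{a\ne b}v_{ab},\qquad V=\sum_a\operatorname{Var}Y_a,\qquad C=\sum_a\operatorname{Cov}(X_a,J_a).$$

We may assume $U>0$. We have $I_{ab}-I_{ba}=Y_a-Y_b$ and $I_{ab}I_{ba}=0$. Since $\sum_bY_b=0$, it follows that

$$\sum_b(v_{ab}+v_{ba})\le\sum_b\operatorname{Var}(Y_a-Y_b)=m\operatorname{Var}Y_a+V. \tag{8}$$

Summing over $a$ gives $U\le mV$.

**Step 1: the signal in one vote.** Multiply the two inequalities in (4) by $1-\mathbb EX_a$ and $-\mathbb EX_a$, and add them. This gives $\operatorname{Cov}(X_a,J_a)\ge\gamma\operatorname{Cov}(X_a,Y_a)$. Summing over $a$,

$$C\ge\gamma V\ge\gamma U/m. \tag{9}$$

Since $\sum_b(I_{ab}-I_{ba})=mX_a-|R|$ and $\sum_aJ_a=1$,

$$\sum_{a\ne b}\operatorname{Cov}(I_{ab},J_a-J_b)=mC. \tag{10}$$

**Step 2: the noise in one vote.** Let $g_a=p_a-1/m$. From (4), $\mathbb E[X_aJ_a]\ge\mathbb EX_a/m$ and $\mathbb E[(1-X_a)J_a]\le(1-\mathbb EX_a)/m$. Hence

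$$\operatorname{Cov}(X_a,J_a)\ge\max\{-g_a\mathbb EX_a,\;g_a(1-\mathbb EX_a)\}\ge v_a|g_a|.$$

Let $\bar v=\operatorname{Var}(|R|/m)$. Then $\operatorname{Var}Y_a\le2v_a+2\bar v$, and $\bar v\le2v_b+2\operatorname{Var}Y_b$ for every $b$. The positive and negative parts of $g$ have equal sums, and $g_b^-\le1/m$. Therefore

$$\sum_ag_a^+\operatorname{Var}Y_a\le2\sum_ag_a^+v_a+4\sum_bg_b^-(v_b+\operatorname{Var}Y_b)\le4C+\frac{4V}m.$$

Combining this with (8), (9), and $m\le1/\gamma$,

$$\sum_{a\ne b}v_{ab}(p_a+p_b)\le V+m\sum_ap_a\operatorname{Var}Y_a\le6V+4mC\le\frac{10C}\gamma. \tag{11}$$

**Step 3: concavity.** Let $f(\pi)=(\pi(1-\pi))^{1-\xi}$ and $v=\pi(1-\pi)>0$. Then

$$-f''(\pi)=(1-\xi)v^{-1-\xi}\big(\xi(1-4v)+2v\big)\ge\tfrac\xi2v^{-1-\xi}.$$

Within distance $v$ of $\pi$, the variance is at most $2v$, so there $-f''\ge\frac\xi6v^{-1-\xi}$. Apply Taylor's theorem for $|d|\le v$, and convexity of the left side below for larger $|d|$. We obtain

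$$f(\pi)+f'(\pi)d-f(\pi+d)\ge\tfrac\xi{12}v^{-\xi}\min\{d^2/v,\;|d|\}.$$

The minimum is nonnegative, and it is at least $\theta|d|-\theta^2v$ for every $\theta\in[0,1]$.

Apply this with $\pi=\mathbb EI_{ab}$ and $d_{ab}=\mathbb E[I_{ab}\mid l_i]-\pi$, which has mean zero. Pairs with $v_{ab}=0$ have $d_{ab}=0$. Use $v_{ab}\le U$, and keep only the outcomes $l_i\in\{a,b\}$. This gives

$$\Psi_{i-1}-\mathbb E\Psi_i\ge\frac\xi{12}U^{-\xi}\sum_{a\ne b}\mathbb E\big[(J_a+J_b)(\theta|d_{ab}|-\theta^2v_{ab})\big].$$

Now $\mathbb E[(J_a+J_b)|d_{ab}|]\ge\operatorname{Cov}(I_{ab},J_a-J_b)$. By (10) and (11), the sum is at least $\theta mC-10\theta^2C/\gamma$. With $\theta=m\gamma/20$, this equals $m^2\gamma C/40$, which is at least $m\gamma^2U/40$ by (9).

Finally, Hölder's inequality gives $\Psi_{i-1}\le m^{2\xi}U^{1-\xi}=eU^{1-\xi}$. The decrease is thus at least $m\gamma^2\Psi_{i-1}/(960e\ln m)$, which proves (7). ∎

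### A.6. Proof of Theorem 7

Suppose $a$ receives the next vote with probability $p$. The expected factor multiplying $G_a$ increases with $p$ and equals $\lambda$ at $p_0$. The expected factor multiplying $1/G_a$ decreases with $p$ and equals $\lambda$ at $p_1$. Hence $c^i\cdot u^\gamma_R\le\Phi^{i-1}$.

The costs are diagonal, and the coefficients of label $a$ use only $s^{i-1}[a]$. Their means in Algorithm 1 therefore satisfy Definition 3.

A misordered pair $a\in R$, $b\notin R$ has $G^N_b\ge G^N_a$, so $1/G^N_a+G^N_b\ge2$. Summing over such pairs gives $L\le\Phi^N$, and (3) holds. Finally, $\Phi^0=m^2\lambda^N$, and

$$\lambda\le1-\tfrac12(\sqrt{p_1}-\sqrt{p_0})^2\le1-\frac{\gamma^2\Delta^2}{12m}.\qquad∎$$

### A.7. Proof of Theorem 10

For $\gamma\le1/(2m)$ and large $m$, we construct a law that satisfies (4) and has risk at least

$$\frac{m-2}{32}\exp\Big(-\frac{416\,Nm\gamma^2}{\ln m}\Big).$$

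Substituting $2\gamma$ for $\gamma$ and applying Lemmas 1 and 8 proves the theorem.

**Construction.** Let $n=m-1$ and $A=[n]$. Take $R=A$ with probability $1/2$, and $R=\{b\}$ with probability $1/(2n)$ for each $b\in A$. Let $q=u^{2\gamma}_A$, which gives each label of $A$ probability $p=(1+2\gamma)/m$. Set

$$\kappa=9m\gamma,\qquad q_b[a]=q[a]\big(1+\kappa(\mathbb I(a=b)-p)\big),\qquad\tau=\Big\lceil\frac{\ln m}{200m\gamma^2}\Big\rceil .$$

For large $m$ we have $\kappa p\le1/2$, so each $q_b$ is a distribution.

The process has two states, *masked* and *open*, and starts masked. Once open, it stays open and draws votes independently from $u^\gamma_R$. While masked, it runs in epochs of $\tau$ votes.

Each epoch starts with $W_b=1$ for all $b\in A$. Call $b$ *active* when $W_b>1/2$, and put $Z_a=\sum_{b\in A\setminus\{a\}}W_b$. One step is as follows.

1. If $R=\{b\}$ and $b$ is active, draw the vote from $q_b$. Otherwise draw it from $q$.
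2. Multiply every active $W_b$ by $1+\kappa(J_b-p)$.
3. If $Z_a<\frac34(n-1)$ for some $a\in A$, become open.

Only active labels are updated, and always by a factor of at least $1/2$. So $W_b\ge1/4$ throughout. If the process is masked at the end of an epoch, it remains masked with probability $1/4$ when $R=A$, and with probability $1/(4W_b)$ when $R=\{b\}$.

**The posterior.** Within an epoch, $W_b$ is the likelihood ratio of $\{b\}$ to $A$, and step 3 depends only on the votes. The last coin of the epoch cancels this ratio. By induction, given the votes so far and the masked state,

$$\Pr[R=A]:\Pr[R=\{b\}]=n:W_b. \tag{12}$$

In particular, surviving an epoch in the masked state restores the prior. The survival probability is $1/4$ times the probability that $\tau$ independent votes from $q$ never trigger step 3.

**Validity.** It is enough to check (4) conditionally on the state as well. In the open state it holds with equality. Consider the masked state, with the weights (12).

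Label $m$ is never relevant. Its probability is always at most $q[m]=(1-2n\gamma)/m\le u^\gamma_R[m]$, so (4) holds for it.

Let $a\in A$, and consider the first inequality in (4). The set $A$ contributes

$$n\Big(p-\frac{1+\gamma}m\Big)=\frac{n\gamma}m\ge\frac\gamma2.$$

The set $\{a\}$ has baseline at most $1/m+\gamma$ at $a$. If $a$ is active, then $q_a[a]=p+\kappa p(1-p)\ge1/m+\gamma$, and its contribution is nonnegative. Otherwise its contribution is at least $-W_a\gamma\ge-\gamma/2$. The total is nonnegative in both cases.

For the second inequality, let $Z_a^{\mathrm{act}}$ be the part of $Z_a$ due to active labels. Inactive labels contribute at most $(n-1)/2\le\frac23Z_a$, so $Z_a^{\mathrm{act}}\ge Z_a/3$. The sets $\{b\}$ with $b\ne a$ contribute in total

$$Z_a\Big(p-\frac{1-\gamma}m\Big)-\kappa p^2Z_a^{\mathrm{act}}\le\frac{3\gamma}mZ_a-\frac{9\gamma}m\cdot\frac{Z_a}3=0.$$

This proves (4).

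**Survival.** Run step 2 on $\tau$ independent votes from $q$, ignoring step 3. Each $W_b$ is a martingale. One step multiplies the conditional expectation of $W_b^2$ by at most $1+\kappa^2p$. For $b\ne b'$, the product $W_bW_{b'}$ is a supermartingale, because $\operatorname{Cov}(J_b,J_{b'})\le0$. Hence

$$M=\Big(\sum_b(W_b-1)\Big)^2+\sum_b(W_b-1)^2$$

is a nonnegative submartingale whose final mean is at most $2ne^{\kappa^2p\tau}$.

We have $(Z_a-(n-1))^2\le2M$, so step 3 can be triggered only if $M>(n-1)^2/32$. For large $m$,

$$\kappa^2p\tau\le100m\gamma^2\tau\le\tfrac12\ln m+25/m.$$

By Doob's inequality, step 3 is triggered with probability at most

$$\frac{64n}{(n-1)^2}e^{\kappa^2p\tau}=O(m^{-1/2}).$$

This is at most $1/2$ for $m\ge m_0$. Each epoch is therefore survived with probability at least $1/8$.

**Risk.** Continue the process for $\lceil N/\tau\rceil$ full epochs, and reveal the extra votes and the final state to the ranker. This can only lower the risk. With probability at least $8^{-\lceil N/\tau\rceil}$, the process is still masked and the posterior equals the prior.

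Under the prior, every ranking has expected loss at least $\frac12\cdot\frac{n-1}2$. Thus

$$\mathrm{risk}(P)\ge\frac{m-2}4\,8^{-1-N/\tau}\ge\frac{m-2}{32}\exp\Big(-\frac{416\,Nm\gamma^2}{\ln m}\Big).\qquad∎$$

### A.8. Proof of Theorem 11

Again we construct a valid law at an edge $\gamma\le1/(2m)$, and substitute $2\gamma$ at the end.

**Construction.** Choose $D\subseteq[m]\setminus\{1,2\}$ of size $r_0$, and $B\supseteq\{1,2\}$ of size $r_1$. Put

$$p=\frac{1+2\gamma(m-r_1)}m,\qquad p'=\frac{1-(r_0+1)\gamma}m.$$

Let $q$ be the distribution equal to $p'$ outside $D$ and to $p'+\gamma(r_0+1)/r_0$ on $D$. We have $0<p-p'\le2\gamma\Delta/m$ and $p(1-p)\ge1/(3m)$. Hence

$$\Lambda:=\Big(1+\frac{(p-p')^2}{p(1-p)}\Big)^N\le e^{12N\gamma^2\Delta^2/m}.$$

For $b\in\{1,2\}$, let $W_b$ be the likelihood ratio of the own history of $b$, for independent Bernoulli$(p')$ bits against independent Bernoulli$(p)$ bits. Call $b$ *covered* as long as $W_b$ has never exceeded $4\Lambda$.

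Give each of the sets $D\cup\{1\}$ and $D\cup\{2\}$ probability $\mu=1/(8m\Lambda)$. Give $B$ the remaining probability, which is at least $1/2$. If $R=B$, draw votes independently from $u^{2\gamma}_B$. If $R=D\cup\{b\}$, draw from $q$ while $b$ is covered, and from $u^\gamma_R$ afterwards.

**Validity.** Every irrelevant label gets at most its baseline probability. Every relevant label gets at least its baseline, with one exception: when $R=D\cup\{b\}$ and $b$ is covered, label $b$ falls short by $\gamma$.

Fix an own history in which $b$ is covered, and let $\pi$ be its probability given $R=B$. The exception contributes at least

$$-\mu\cdot4\Lambda\pi\cdot\gamma=-\frac{\gamma\pi}{2m}.$$

On the same history, the set $B$ contributes at least $\frac12\pi\gamma(m-r_1)/m\ge\gamma\pi/(2m)$. So (4) holds conditionally on own histories.

**Risk.** Under independent votes from $q$, each $W_b$ is a submartingale with final mean $\Lambda$. By Doob's inequality, both labels stay covered with probability at least $1/2$.

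For such a sequence $l$, each of the sets $D\cup\{1\}$ and $D\cup\{2\}$ has joint probability $\mu\prod_iq[l_i]$ with $l$. Any ranking misorders labels 1 and 2 for one of these sets. Therefore $\mathrm{risk}(P)\ge\mu/2=1/(16m\Lambda)$. Substituting $2\gamma$ and applying Lemma 8 completes the proof. ∎
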